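# Mini-Batches Can Encrypt: Tighter Per-Instance Accounting for DP-SGD is Lattice-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DP-SGD) often leaks less about a given datapoint than its worst-case guarantee allows. Thudi et al. proved per-instance bounds that capture this effect. For the standard sum update, however, their per-step bound uses only the norm of the point's own gradient, and ignores the cover provided by the rest of the mini-batch. How much can an efficient analysis gain by using the other gradients? For expected batch size $L$, the norm bound is always within a factor $O(1+L)$ of the true Rényi leakage. We prove that, for any $\eta>0$, no polynomial-time algorithm achieves a factor $L^{1-\eta}$ unless the shortest vector problem in dimension $d$ can be efficiently approximated within $\sqrt{d/\ln d}$ in the worst case. This holds for a single step, with every gradient given explicitly, at every fixed noise multiplier. Under Learning with Errors, we also construct datasets on which the holder of a secret key attains the norm bound, while every efficient attack without the key has advantage at most $L^{-1/2+\eta}$. Both exponents are optimal.

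## 1 Introduction

DP-SGD [2] protects training data by sampling a mini-batch, clipping its gradients and adding Gaussian noise to their sum. Its data-independent analysis is tight for adversarial datasets [3], but attacks on ordinary datasets usually fall well short of it. Thudi, Jia, Meehan, Shumailov and Papernot [1] asked whether loose bounds or weak attacks are responsible. They proved better guarantees for many individual points, and called for efficient ways to compute such guarantees and for attacks that match them.

Their guiding idea is that a point is hard to detect when other mini-batches could have produced the same update. For the sum update, their theorem does not fully use this idea. It replaces the clipping norm by the norm of the target's gradient, and it would remain valid if the attacker were told which other points had been sampled. We call it the *norm bound*. Since the other sampling decisions are secret, the true leakage can be far smaller.

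One might expect to compute this improvement. A single step outputs a linear function of independent coin flips plus Gaussian noise, and the trainer knows all the coefficients. We show that this step can already encode a hard lattice problem. Our findings are as follows.

1. **The norm bound has an essentially optimal approximation ratio.** It is within $O(1+L)$ of the truth (Proposition 3.1). It is lattice-hard to distinguish inputs where it is tight up to $1-o(1)$ from inputs where it is loose by $L^{1-\eta}$ (Theorem 4.1).
2. **Efficient attacks can miss almost all the leakage.** Under Learning with Errors, there are efficiently samplable datasets on which a key holder performs as well as the worst-case analysis permits, while other efficient attacks have advantage at most $L^{-1/2+\eta}$ (Theorem 4.3). At a fixed sampling rate, a linear attack always achieves order $L^{-1/2}$.
3. **NP-hardness should not be expected.** The distinguishing problem in the first item has statistical zero-knowledge proofs (Proposition 5.1).

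These results need neither a complicated loss nor hidden checkpoints. They hold for one step, and for entire runs on a linear loss with every checkpoint released.

The main obstacle is clipping. Lattice decoding needs vectors much longer than the per-coordinate noise, whereas clipped gradients are so short that no single sampling decision can be recovered reliably. We build a group of clipped gradients that behaves like one long vector with an integer coefficient. Such groups make the mini-batch add a random mask to the target's contribution. Whether the update determines the mask then depends on whether a given lattice has a short vector.

## 2 Background

We first recall the per-instance analysis of DP-SGD (Section 2.1) and attempts to go beyond gradient norms (Section 2.2). We then state the lattice problems we use (Section 2.3). Earlier hardness results are discussed in Section 5.1.

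**Notation.** We write $\mathrm{TV}$ for total variation distance, $D_\alpha$ for Rényi divergence, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. All three satisfy data processing. The Hellinger distance $H$ is a metric with $H^2/2\le \mathrm{TV}\le H$. Its square is jointly convex and subadditive over products.

### 2.1 Per-Instance Analysis of DP-SGD

Set the clipping norm to $1$. Fix a rational noise multiplier $\sigma>0$ and an integer order $\alpha\ge2$. An *instance* lists rational gradients $g_1,\dots,g_n$ for a dataset $X$, a target gradient $g^*$, and a rational sampling rate $q\in(0,1/2]$. All gradients have norm at most $1$. Put $\Delta=\|g^*\|>0$ and $L=qn$, and let

$$Y=\sum_{i=1}^n b_ig_i+N(0,\sigma^2I),\qquad b_i\sim\mathrm{Bernoulli}(q)\text{ independently}.$$

Let $P_0$ and $P_1$ be the laws of $Y$ and $Y+g^*$. One step releases a sample from $P_0$ on $X$, and from $P_q=(1-q)P_0+qP_1$ on $X\cup\{x^*\}$.

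**Definition 2.1 (Per-instance leakage [1, 4]).**
$$\epsilon=\max\{D_\alpha(P_q\|P_0),\,D_\alpha(P_0\|P_q)\}.$$

Let $G_0=N(0,\sigma^2)$, $G_1=N(\Delta,\sigma^2)$ and $G_q=(1-q)G_0+qG_1$. A single randomized map sends $G_0$ to $P_0$ and $G_1$ to $P_1$: it places the sample along $g^*$ and adds the remaining randomness. Building on [5], Theorem 3.2 of [1] gives the norm bound

$$\epsilon\le\bar\epsilon:=D_\alpha(G_q\|G_0)=\frac1{\alpha-1}\ln\sum_{j=0}^{\alpha}\binom\alpha j(1-q)^{\alpha-j}q^je^{\Delta^2(j^2-j)/(2\sigma^2)}.$$

Every instance arises from the linear loss $\mathcal L(\theta,x)=\langle\theta,x\rangle$. For this loss, releasing $T$ checkpoints is equivalent to releasing $T$ independent copies of one step, so the run leaks exactly $T\epsilon$. The *advantage* of an attack is the absolute difference between its acceptance probabilities with and without $x^*$.

Our constructions work for any fixed rational $\Delta\in(0,1]$ and any fixed $\eta\in(0,1)$. The letter $K$ denotes a constant that depends only on $\sigma,\alpha,\Delta,\eta$ and may change between occurrences.

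### 2.2 Motivation for Looking Beyond Gradient Norms

The individual accountants of Feldman and Zrnic [6] and Yu et al. [7] also charge a point according to its gradient norm. Another line of work credits the randomness of the other gradients. Leemann et al. [8] do so through a central limit approximation. Abdelghafar et al. [9] model the rest of the batch as Gaussian and obtain a fast covariance-based score.

It is natural to seek an accountant that credits this randomness, runs quickly, and is valid for every dataset. We determine how accurate such an accountant can be in the worst case.

### 2.3 Lattice Problems

An input to $\mathrm{GapSVP}_\gamma$ is a nonsingular matrix $B\in\mathbb Z^{d\times d}$, with $d\ge2$, and a positive integer $\rho$. In a YES input, the lattice $B\mathbb Z^d$ has a nonzero vector of length at most $\rho$. In a NO input, every nonzero vector is longer than $\gamma\rho$.

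We take $\gamma=\sqrt{d/\ln d}$. Goldreich and Goldwasser [10] placed the problem in coAM at this factor, while a recent preprint [11] reports NP-hardness at factors $d^{1/2-\varepsilon}$. Our proofs use neither result.

For attacks we use Learning with Errors (LWE) [12] in the following standard form. Let $r(d)$ and the power of two $Q(d)$ be polynomially bounded and efficiently computable. Draw $B\in\mathbb Z_Q^{r\times d}$ and $w\in\mathbb Z_Q^d$ uniformly, and let $e$ have independent rounded $N(0,d)$ entries. The assumption is that $(B,Bw+e \bmod Q)$ is computationally indistinguishable from uniform.

## 3 Encoding a Lattice in One Step of DP-SGD

We first bound the room for improving on $\bar\epsilon$, and give conditions under which $\epsilon$ lies near either end of its range. We then construct gradients that meet one condition or the other according to a property of a lattice.

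### 3.1 The Norm Bound is Within a Factor of the Batch Size

**Proposition 3.1.** *Every instance satisfies $\epsilon\le\bar\epsilon\le K(1+L)\epsilon$, with $K$ independent of $\Delta$. Moreover, a randomized threshold test on the inner product of one update with $g^*$ has advantage at least $3q\Delta/(20\sqrt{1+\sigma^2+L})$.*

*Proof sketch.* The update has variance at most $\sigma^2+L$ along $g^*$, and the Hammersley–Chapman–Robbins inequality turns this into a lower bound on $\epsilon$. The full proof is in Appendix A.1.

Call an instance *$\delta$-exposed* if there is a real-valued map $\psi$ that sends $P_b$ to within total variation $\delta$ of $G_b$ for both $b\in\{0,1\}$. Such a map removes the contribution of the other points.

**Lemma 3.2.**

1. *Every instance satisfies $\epsilon\le K\,H(P_0,P_1)^{2(1-\eta)}\,\bar\epsilon$.*
2. *A $\delta$-exposed instance satisfies $\epsilon\ge D_\alpha(P_q\|P_0)\ge(1-K\sqrt\delta)\,\bar\epsilon$.*

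The constants do not depend on $q$, so the lemma remains useful at small sampling rates.

*Proof sketch.* Gaussian noise bounds every moment of $dP_1/dP_0$. Hölder's inequality then gives the first claim, and truncating the likelihood ratio gives the second. The full proof is in Appendix A.2.

### 3.2 Masks Determined by Noisy Lattice Points

We isolate the property of a lattice that the construction needs.

**Definition 3.3 (Pad).** Let $M$ be an integer. A *pad of size $M$* consists of $A\in\mathbb Q^{r\times t}$, $c\in\mathbb Z^t$ and a power of two $p\ge2$, such that $r,t,p$ and the absolute values of all entries are at most $M$.

- It is *ambiguous* if some $s\in\mathbb Z^t$ has $\|s\|\le M$, $\|As\|\le\sqrt{\ln M}$ and $\langle c,s\rangle$ odd.
- It is *$\beta$-decodable* if there is a map $\mathrm{Dec}$ such that, with probability at least $1-\beta$ over $z\sim N(0,I_r)$,
$$\mathrm{Dec}(Au+z+e)=\langle c,u\rangle \bmod p\qquad\text{for all }u\in\mathbb Z^t\text{ and }\|e\|\le1.$$

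The value $\langle c,u\rangle$ will be added to the target's coordinate as a mask, and the attacker will see a noisy copy of $Au$. The decoder need not be efficient.

### 3.3 From Pads to Clipped Gradients

**Theorem 3.4.** *There is a deterministic algorithm that takes a pad of size $M\ge K$ and a rate $q$, and outputs an instance with rate $q$ and $\|g^*\|=\Delta$. It runs in time polynomial in $M$, $1/q$ and its input length. The batch size $L$ depends only on $M,t,q$, and satisfies $M^{57/\eta}\le L\le M^K$. Furthermore:*

1. *If the pad is ambiguous, then $H^2(P_0,P_1)\le L^{-1+\eta}$.*
2. *If the pad is $\beta$-decodable, then the instance is $(M^4\beta+K/p)$-exposed. The map $\psi$ uses polynomially many elementary real operations and calls to $\mathrm{Dec}$.*

The construction has three parameters, whose exponents we have not optimized:

$$k=M^4,\qquad m=M^{18},\qquad N=\lceil M^{\lceil57/\eta\rceil}/q\rceil .$$

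Summing $k$ masks amplifies weak ambiguity. Splitting each long vector into $m$ short ones satisfies clipping. Repeating each short vector $N$ times spreads out its sampled count.

**Long vectors.** The *main space* is $\mathbb R\oplus(\mathbb R^r)^k$, and the target is $g^*=(\Delta,0,\dots,0)$. For $u=(u_0,u_1,\dots,u_k)\in\mathbb R\oplus(\mathbb R^t)^k$, define

$$Fu=\Big(\Delta\big(pu_0+\textstyle\sum_{j=1}^k\langle c,u_j\rangle\big),\ \sigma Au_1,\ \dots,\ \sigma Au_k\Big).\tag{1}$$

The matrix $F$ has $J=1+kt\le M^6$ columns $a_1,\dots,a_J$. For large $M$, its squared Frobenius norm is at most $M^2+M^7+\sigma^2M^8\le M^{10}$.

**Short vectors.** Give each column $a_i$ its own block of $m$ additional coordinates, on which $g^*$ is zero. For each $l\in[m]$, put $N$ copies of the following gradient in the dataset:

$$g_{i,l}=\frac{a_i}{m}\ \oplus\ \Big(\mathbf e_l-\frac1m\mathbf 1\Big)_{\text{block }i}.$$

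Here $\mathbf e_l$ is a standard basis vector. Clipping leaves these gradients unchanged, since
$$\|g_{i,l}\|^2=\|a_i\|^2/m^2+1-1/m\le1.$$
We have $L=qJmN$, which gives the stated bounds on $L$ and on the running time.

Let $h_{i,l}\sim\mathrm{Bin}(N,q)$ count the sampled copies of $g_{i,l}$, and put $\bar h_i=\frac1m\sum_lh_{i,l}$. The update $Y+bg^*$ consists of

$$y_{\rm main}=F\bar h+bg^*+\sigma Z,\qquad y_{i,l}=h_{i,l}-\bar h_i+\sigma\tilde z_{i,l},\tag{2}$$

where $Z=(z_0,z_1,\dots,z_k)$ and $\tilde z$ are independent standard Gaussians.

Two features of (2) drive the proof. Adding the same integer to all counts in block $i$ leaves that block unchanged. At the same time, the block reveals the fractional part of $\bar h_i$ very accurately.

**Proof of Theorem 3.4, part 1.** We first express the shift by $g^*$ as a change of noise plus an integer combination of long vectors. We then absorb that combination into the counts.

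*Step 1: extracting fair bits from the noise.* Let $s$ witness ambiguity, put $v=As$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^r$. Define $\mu(x)=\min\{\varphi(x),\varphi(x+v)\}$. By Cauchy–Schwarz,

$$\omega:=\int\mu\ \ge\ \frac12\Big(\int\sqrt{\varphi(x)\varphi(x+v)}\,dx\Big)^2=\frac12e^{-\|v\|^2/4}\ \ge\ \frac1{2M}.$$

We have $\varphi(x)\ge\frac12\mu(x)+\frac12\mu(x-v)$. So, independently for $j\in[k]$, we can generate
$$z_j=\zeta_j+\iota_j\xi_jv,$$
where $\iota_j\sim\mathrm{Bernoulli}(\omega)$ and $\xi_j$ is a fair bit independent of $(\zeta_j,\iota_j)$. Given $\iota_j=1$, the vector $\zeta_j$ has density $\mu/\omega$. Otherwise it has the normalized remaining density.

*Step 2: coupling the noise.* Condition on all the $(\zeta_j,\iota_j)$, and put $\nu=\sum_j\iota_j$ and $\Sigma=\sum_j\iota_j\xi_j$. Each nontrivial Fourier coefficient of $\Sigma \bmod p$ has modulus at most $\cos^\nu(\pi/p)$. By Parseval's identity, $\Sigma\bmod p$ is within total variation $\frac12\sqrt p\cos^\nu(\pi/p)$ of uniform. It is therefore within twice this distance of each of its translates.

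Since $\langle c,s\rangle$ is odd, it is invertible modulo $p$. Hence we can couple $\xi$ with a second vector $\xi'$ of independent fair bits so that $\Sigma'=\sum_j\iota_j\xi_j'$ satisfies

$$\langle c,s\rangle(\Sigma-\Sigma')\equiv1\pmod p,\tag{3}$$

except with conditional probability $\sqrt p\cos^\nu(\pi/p)$. Using $1-\cos(\pi/p)\ge2/p^2$ and averaging over $\nu$, the failure probability is at most
$$\sqrt p\,(1-2\omega/p^2)^k\le\sqrt M e^{-M}.$$

Define $Z'$ by $z_0'=z_0$ and $z_j'=\zeta_j+\iota_j\xi_j'v$. It is a standard Gaussian. When (3) holds, set

$$u_0=\frac{1-\langle c,s\rangle(\Sigma-\Sigma')}p,\qquad u_j=\iota_j(\xi_j-\xi_j')s.$$

The vector $u$ is integral. Since $|\langle c,s\rangle|\le M^{5/2}$, it has $\|u\|^2\le M^{14}$ for large $M$. Substituting into (1) gives

$$g^*+\sigma Z=Fu+\sigma Z'.\tag{4}$$

*Step 3: shifting the counts.* Let $\pi_j$ and $\pi_j^+$ be the mass functions of $\mathrm{Bin}(N,q)$ and $\mathrm{Bin}(N+1,q)$. Then $\pi_j^+\le\pi_j+\pi_{j-1}$, and
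$$\pi_{j-1}-\pi_j=\pi_j^+\,\frac{j-(N+1)q}{(N+1)q(1-q)}.$$
So shifting one count by $1$ changes its law by squared Hellinger distance at most

$$\sum_j\frac{(\pi_{j-1}-\pi_j)^2}{\pi_j^+}=\frac1{(N+1)q(1-q)}\le\frac2{Nq}.$$

Condition on the coupling and on $\tilde z$, both of which are independent of the counts $h$, and suppose (3) holds. Form $h'$ by adding the $i$-th scalar coordinate of $u$ to every count in block $i$. By the triangle inequality and subadditivity, the laws of $h$ and $h'$ are at squared Hellinger distance at most $2m\|u\|^2/(Nq)$.

By (2) and (4), the output with $b=1$, counts $h$ and noise $Z$ equals the output with $b=0$, counts $h'$ and noise $Z'$. The output with $b=0$, counts $h$ and noise $Z'$ has unconditional law $P_0$. Data processing and joint convexity now give, for large $M$,

$$H^2(P_0,P_1)\le2\sqrt Me^{-M}+\frac{2M^{32}}{Nq}\le2\sqrt Me^{-M}+\frac{2M^{56}}L\le\frac{M^{57}}L\le L^{-1+\eta}.\qquad\square$$

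**Proof of Theorem 3.4, part 2.** The map $\psi$ first removes the fractional part of each $\bar h_i$, and then removes the masks.

*Step 1: estimating fractional parts.* The counts are integers, so (2) gives

$$\frac1m\sum_le^{-2\pi\mathrm i\,y_{i,l}}=e^{2\pi\mathrm i\,\bar h_i}\,\Xi_i,\qquad\text{where }\ \Xi_i=\frac1m\sum_le^{-2\pi\mathrm i\,\sigma\tilde z_{i,l}}.$$

Let $\hat h_i$ be the argument of the left side divided by $2\pi$, and let $\phi_i=\arg(\Xi_i)/(2\pi)$. Arguments are taken in $(-\pi,\pi]$. Then $\bar h-\hat h=u-\phi$ for an integer vector $u$.

The variable $\Xi_i$ has mean $\kappa=e^{-2\pi^2\sigma^2}>0$, and $\mathbb E|\Xi_i-\kappa|^2\le1/m$. We also have
$$|\arg\Xi_i|\le\pi|\Xi_i-\kappa|/\kappa.$$
This is immediate when $|\Xi_i-\kappa|\ge\kappa$, and otherwise follows from $|\arg\Xi_i|\le\arcsin(|\Xi_i-\kappa|/\kappa)$. Thus $\mathbb E\phi_i^2\le1/(4\kappa^2m)$, and

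$$\mathbb E\|F\phi\|\le M^5\sqrt{J/(4\kappa^2m)}\le\frac1{2\kappa M}.\tag{5}$$

*Step 2: decoding the masks.* Compute

$$y_{\rm main}-F\hat h=Fu-F\phi+bg^*+\sigma Z.$$

By (5), Markov's inequality and a union bound, the following holds except with probability $k\beta+K/M$: we have $\|F\phi\|\le\sigma$, and each $z_j$ satisfies the decoding condition of Definition 3.3. On this event, applying $\mathrm{Dec}$ to the $j$-th main block divided by $\sigma$ returns $\langle c,u_j\rangle\bmod p$.

Subtract $\Delta$ times the sum of the decoded values from the first coordinate. Let $\psi$ be the result, reduced modulo $\Delta p$ into $(-\Delta p/2,\Delta p/2]$. On the same event, $\psi$ is the reduction of
$$V_b=b\Delta+\sigma z_0-(F\phi)_0 .$$

The vector $\phi$ depends only on $\tilde z$, so it is independent of $z_0$. The law of $V_b$ is therefore within total variation $\mathbb E|(F\phi)_0|/\sigma\le K/M$ of $G_b$. Finally, reduction modulo $\Delta p$ changes a sample from $G_b$ with probability at most $K/p$. Adding these errors and using $p\le M$ proves the claim. $\square$

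## 4 Hardness Results

Theorem 3.4 reduces our task to building pads for which ambiguity and decodability are hard to tell apart. Worst-case lattices give a lower bound for accountants, and random lattices give a lower bound for attacks.

### 4.1 Efficient Accountants Cannot Always Beat the Norm Bound

**Theorem 4.1.** *Fix $\sigma,\alpha,\Delta,\eta$. There is a deterministic reduction that takes an input to $\mathrm{GapSVP}_{\sqrt{d/\ln d}}$ and a rate $q$, runs in time polynomial in the input length and $1/q$, and outputs an instance with rate $q$ such that*

$$\text{YES}\ \Longrightarrow\ \epsilon\le L^{-1+\eta}\,\bar\epsilon,\qquad\qquad\text{NO}\ \Longrightarrow\ \epsilon\ge(1-o(1))\,\bar\epsilon.$$

*Consequently, unless this lattice problem has a randomized polynomial-time algorithm, no randomized polynomial-time algorithm approximates $\epsilon$ within a factor $L^{1-\eta}$ for all sufficiently large $L$. The same holds for the leakage of a $T$-step run on a linear loss.*

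The $o(1)$ term tends to zero with the input length, uniformly in $q$. Since NO inputs nearly attain $\bar\epsilon$, even small improvements are hard. Under the lattice assumption, any efficient accountant that never underestimates leakage must report at least $0.99\,\bar\epsilon$ on some instances whose true leakage is at most $L^{-1+\eta}\bar\epsilon$.

A worst-case basis can have exponentially large entries, so it is not itself a pad of polynomial size. The next lemma handles this by writing the lattice relations in binary with explicit carries.

**Lemma 4.2.** *From an input to $\mathrm{GapSVP}_{\sqrt{d/\ln d}}$, one can compute in deterministic polynomial time a pad of size $M$ with $p=M$. Here $M$ is polynomial in the input length, and exceeds both that length and any prescribed constant. YES inputs give ambiguous pads, and NO inputs give $M^{-5}$-decodable pads.*

**Proof.** Choose a polynomially bounded integer $\ell$ with $2^\ell>\rho\prod_i\|B_i\|$, where the $B_i$ are the columns of $B$. By Cramer's rule, $\|Bw\|\le\rho$ implies $\|w\|_\infty<2^\ell$. Choose also an integer $\lambda$ with $6\sqrt{\ln d}\le\lambda\le12\sqrt{\ln d}$.

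Signed binary expansion gives a polynomial matrix $\mathsf B(\tau)$ of degree less than $\ell$, with coefficients in $\{0,\pm1\}$ and $\mathsf B(2)=B$. Let $u$ list the coefficients of three polynomial vectors $\mathsf w,\mathsf x,\mathsf y\in\mathbb Z[\tau]^d$, of degrees at most $\ell-1$, $\lfloor\log_2\rho\rfloor$ and $2\ell-1$ respectively. Define the linear map

$$A_0u=\Big(\frac\lambda\rho\,\mathsf x(2),\ \ 7d\cdot\mathrm{coefficients}\big(\mathsf B\mathsf w-\mathsf x-(\tau-2)\mathsf y\big)\Big).$$

Its entries have absolute value at most $\max\{\lambda,14d\}$.

Let $A$ be block diagonal with $d$ copies of $A_0$. On the $i$-th copy, let $c$ compute $\mathsf w_i(2)$ modulo $p$, using coefficients in $\{0,\dots,p-1\}$. Take $M=p$ to be a sufficiently large, polynomially bounded power of two with $M\ge d^{144}$.

If $d<12\ln M$, we instead solve the input exactly. The deterministic algorithm of [13] does this in time $2^{O(d)}$ times a polynomial, which is polynomial in this case. We then output $A=(0)$, with $c=(1)$ for YES and $c=(0)$ for NO. From now on assume $d\ge12\ln M$.

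*YES inputs.* Let $x=Bw$ be a shortest nonzero lattice vector. Some $w_i$ is odd, since otherwise $x/2$ would be a shorter one. Let $\mathsf w$ and $\mathsf x$ be the signed binary expansions of $w$ and $x$.

The polynomial vector $\mathsf f=\mathsf B\mathsf w-\mathsf x$ vanishes at $2$, so $\mathsf f=(\tau-2)\mathsf y$ for an integer polynomial vector $\mathsf y$. The coefficients of $\mathsf f$ are bounded in absolute value by $d\ell+1$. In each coordinate, the coefficients of $\mathsf y$ satisfy $y_j=(y_{j-1}-f_j)/2$ with $y_{-1}=0$, so they obey the same bound.

Let $s$ contain $(\mathsf w,\mathsf x,\mathsf y)$ in copy $i$ and zeros elsewhere. Then $\|s\|\le M$, the value $\langle c,s\rangle$ is odd, and $\|As\|\le\lambda\le\sqrt{\ln M}$.

*NO inputs.* Call $z$ good if, in every copy, its first $d$ coordinates have norm at most $2\sqrt d$ and each other coordinate has absolute value at most $2\sqrt d$. By Gaussian concentration and a union bound, $z$ is good except with probability $Me^{-d/2}\le M^{-5}$.

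Suppose $Au+z+e=Au'+z'+e'$, where $u,u'$ are integral, $z,z'$ are good, and $\|e\|,\|e'\|\le1$. Let $(\mathsf w,\mathsf x,\mathsf y)$ describe $u-u'$ in any one copy. The coefficient entries of its image under $A_0$ are multiples of $7d$ of size at most $4\sqrt d+2\le6\sqrt d$, so they vanish. Evaluating at $\tau=2$ gives $\mathsf x(2)=B\mathsf w(2)$.

This lattice vector has length at most $6\sqrt d\,\rho/\lambda\le\gamma\rho$, so it is zero. Hence $\mathsf w(2)=0$ in every copy, and $\langle c,u\rangle\equiv\langle c,u'\rangle\pmod p$. The observation therefore determines the mask whenever the noise is good, which defines $\mathrm{Dec}$. $\square$

**Proof of Theorem 4.1.** Apply Lemma 4.2, and then Theorem 3.4 and Lemma 3.2 with $\eta/3$ in place of $\eta$. For large $M$, a YES input gives
$$\epsilon\le KL^{-(1-\eta/3)^2}\bar\epsilon\le L^{-1+\eta}\bar\epsilon.$$
A NO input gives a $(K/M)$-exposed instance, so $\epsilon\ge(1-K/\sqrt M)\bar\epsilon$.

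Now suppose an algorithm returns $\hat\epsilon$ with $\epsilon\le\hat\epsilon\le L^{1-\eta}\epsilon$. Run the reduction with $\eta/2$ and compare $\hat\epsilon$ with $\bar\epsilon/2$. This decides the lattice problem. For $T$ steps, multiply all these quantities by $T$. $\square$

### 4.2 Efficient Attacks Can Miss Almost All the Leakage

We now consider a $T$-step run on the linear loss. An attack receives the entire instance and all checkpoints, and may read polynomially many bits of each coordinate.

**Theorem 4.3.** *Assume LWE. Fix $\sigma,\alpha,\Delta,\eta$, and let $T(d)$ and $1/q(d)$ be polynomially bounded and efficiently computable. There is a polynomial-time sampler that outputs an instance and a key with the following properties.*

1. *The instance has $\epsilon\ge(1-o(1))\bar\epsilon$. With the key, polynomially many elementary real operations map the checkpoints to within total variation $K/d$ of $G_0^{\otimes T}$ when $x^*$ is absent, and of $G_q^{\otimes T}$ when it is present.*
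2. *Without the key, the instance is computationally indistinguishable from a random instance that has $\epsilon\le L^{-1+\eta}\bar\epsilon$ except with negligible probability.*
3. *Every polynomial-time attack without the key has advantage at most $L^{-1/2+\eta}$, except with negligible probability over the instance.*

No attack can do better than the optimal test between $G_0^{\otimes T}$ and $G_q^{\otimes T}$. The key holder therefore attains, up to $o(1)$, every trade-off between false positives and false negatives that the gradient norm permits. For $\Delta=1$, this is the data-independent worst case.

**Proof.** Let $p$ be the least power of two above $dT$, let $Q$ be the least power of two above $6pd^5$, and put $r=d^2$. To a matrix $C\in\{0,\dots,Q-1\}^{r\times(d+1)}$, associate the pad with modulus $p$ given by

$$A=d^{-3}\,[\,C\mid QI_r\,],\qquad\langle c,u\rangle=u_{d+1}.$$

Take $M$ to be a sufficiently large polynomial in $d$, and apply Theorem 3.4 with $\eta/3$ in place of $\eta$. We compare two distributions for $C$.

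*Keyed matrices.* Draw the key $v$ uniformly from $\{0,1\}^{r-1}\times\{1\}$. Draw the first $r-1$ rows of $C$ uniformly, and choose the last row so that
$$v^\top C\equiv(0,\dots,0,Q/p)\pmod Q.$$
The sampler uses this distribution. For every integer vector $u$,

$$d^3\langle v,Au+z+e\rangle\equiv(Q/p)\,u_{d+1}+d^3\langle v,z+e\rangle\pmod Q.$$

Except with probability $e^{-d^2/2}$, we have $\|z\|\le2d$. For $\|e\|\le1$, the last term then has size at most $3d^5<Q/(2p)$, so rounding recovers $u_{d+1}\bmod p$.

By Theorem 3.4, the instance is $K/(dT)$-exposed, through a map that is efficient given $v$. Applying this map to each step, and using Lemma 3.2, proves part 1.

*LWE matrices.* Now let $C=[B\mid y]$, where $y\equiv Bw+e\pmod Q$ is an LWE sample. Except with negligible probability, $\|e\|\le d^3$. The integer vector
$$s=\big(-w,\ 1,\ (Bw+e-y)/Q\big)$$
then has polynomially bounded norm, with $\|As\|=\|e\|/d^3\le1$ and $\langle c,s\rangle=1$. So the pad is ambiguous, and $\epsilon\le L^{-1+\eta}\bar\epsilon$ as before. Since $T\le M\le L^{\eta/171}$, every attack on this instance has advantage at most

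$$T\,H(P_0,P_1)\le\tfrac14L^{-1/2+\eta}.\tag{6}$$

*Indistinguishability.* Multiplication by a uniform matrix is a universal hash family from $\{0,1\}^{r-1}$ to $\mathbb Z_Q^{d+1}$, because two distinct inputs differ by $\pm1$ in some coordinate. By the leftover hash lemma [14], the matrix together with the hash of a uniform input is within total variation $\frac12\sqrt{Q^{d+1}/2^{r-1}}$ of uniform.

A keyed matrix is therefore negligibly far from uniform. By LWE, it is computationally indistinguishable from an LWE matrix. This proves part 2.

Finally, fix an efficient attack. Given $C$, we can build the instance and simulate polynomially many runs with and without $x^*$. This estimates the attack's advantage to within $\frac14L^{-1/2+\eta}$, with negligible failure probability. If part 3 failed, then by (6) this estimate would distinguish keyed matrices from LWE matrices. $\square$

## 5 Discussion

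We first compare with earlier work (Section 5.1). We then describe limitations (Section 5.2), open questions (Section 5.3), and consequences for the applications proposed in [1] (Section 5.4).

### 5.1 Earlier Hardness Results and Techniques

Murtagh and Vadhan [15] showed that optimal composition is #P-hard to compute exactly, although it can be approximated efficiently. Gaboardi, Nissim and Purser [16] showed that approximating the privacy parameters of a general randomized circuit is NP-hard and coNP-hard. Their input is an arbitrary program. In Theorem 4.1 the mechanism is fixed, and the input is only a list of gradients and a sampling rate. We know of no earlier inapproximability result for this one-step problem.

Bruna et al. [17] derived the hardness of learning Gaussian mixtures from lattices, and Goldwasser et al. [18] used that hardness to plant undetectable backdoors. There the parameters of the mixture are secret, whereas our attacker knows both output distributions exactly. The distinction between computational and statistical privacy in Theorem 4.3 follows Mironov et al. [19].

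Several of our ingredients are borrowed.

- Contrasting overlapping noise with decodable noise is the idea of Goldreich and Goldwasser [10].
- Summing masks is a version of the XOR lemma of Sahai and Vadhan [20]. We analyze it through the Bernoulli-part decomposition of McDonald [21].
- The odd coefficient of a shortest vector is used in [22], and encoding with carries is folklore.
- The keyed and ambiguous matrices follow the encryption schemes and security arguments of [12, 23].
- Averaging phases is standard in circular statistics. Our use of it was suggested by the work of Garban and Sepúlveda [24] on recovering a Gaussian field from its fractional parts.

Our contribution is Theorem 3.4, which realizes these constructions using only clipped gradients and Poisson sampling, together with the optimal bounds that follow from it.

### 5.2 Limitations

Our datasets are artificial and very large. The constant in (5) grows as $e^{2\pi^2\sigma^2}$, and we treat $\sigma$ as fixed. The results do not exclude better accountants for structured data, and they make no claim about benchmark datasets.

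The results are also conditional. The next proposition indicates that the lattice assumption cannot simply be replaced by $\mathrm P\ne\mathrm{NP}$.

**Proposition 5.1.** *For fixed $\sigma,\alpha,\Delta$, there is a constant $c_0>0$ such that distinguishing $\epsilon\ge\bar\epsilon/2$ from $\epsilon\le c_0\bar\epsilon$ is in SZK. In particular, this problem is not NP-hard under many-one reductions unless the polynomial hierarchy collapses.*

The proof is in Appendix A.3.

### 5.3 Theoretical Questions

We do not know whether the one-step problem in Proposition 5.1 is complete for SZK. We also leave open the best efficient approximation ratio for the mean update rule studied in [1]. For that rule, rare small batches can have a large effect on Rényi divergence, and Lemma 3.2 does not apply.

### 5.4 Applications

**Auditing.** Thudi et al. propose certifying that an attack is optimal by matching it with a per-instance upper bound. Theorem 4.3 gives two indistinguishable families on which this cannot be done efficiently. The norm bound is loose on one family, and efficient attacks are weak on the other. An efficient auditor sees the same gap in both and cannot identify its cause.

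**Unlearning.** The unlearning procedure in [1] skips retraining when a per-instance divergence is below a budget. Take one training step and the budget $\bar\epsilon/2$. By Theorem 4.1 and Lemma 3.2, this test is lattice-hard, even when the leakage is promised to be either nearly twice the budget or polynomially smaller. Retraining on the same instance takes linear time.

## 6 Conclusion

The other gradients in a mini-batch can reduce a point's leakage by nearly a factor of the batch size. Under worst-case lattice hardness, no efficient accountant can always certify even a small part of this gain. The norm bound of Thudi et al. therefore has the best possible approximation exponent among efficient per-step bounds for the sum update. Accountants with substantially better guarantees will need assumptions about the gradients.

## Appendix A: Proofs

Let $R=dP_1/dP_0$ and $R_G=dG_1/dG_0$. Expectations of these ratios are taken under $P_0$ and $G_0$ respectively. Data processing gives, for every real $j\ge1$,

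$$\mathbb ER^j\le\mathbb ER_G^j=e^{j(j-1)\Delta^2/(2\sigma^2)}.\tag{7}$$

For $x\ge0$, write $x_\vee=\max\{1,x\}$ and define the convex function
$$f(x)=(1+q(x-1))^\alpha-1-\alpha q(x-1).$$
Then $(\alpha-1)D_\alpha(P_q\|P_0)=\ln(1+\mathbb Ef(R))$ and $f(1)=f'(1)=0$. Bernoulli's inequality and Taylor's theorem give

$$q^2(x-1)^2\le f(x)\le\alpha^2q^2(x-1)^2x_\vee^{\alpha-2},\qquad|f'(x)|\le\alpha^2q^2x_\vee^{\alpha-1}.\tag{8}$$

The lower bound in (8) shows that $\mathbb Ef(R_G)\ge q^2\Delta^2/\sigma^2$. For an upper bound, note that $|x-1|\le x_\vee|\ln x|$, and that $\ln R_G$ is Gaussian with mean $-\Delta^2/(2\sigma^2)$ and variance $\Delta^2/\sigma^2$. Cauchy–Schwarz and (7) then give $\mathbb Ef(R_G)\le Kq^2\Delta^2$. Hence

$$\mathbb Ef(R_G)=\Theta(q^2\Delta^2),\qquad\bar\epsilon=\Theta(q^2\Delta^2),\tag{9}$$

with constants depending only on $\sigma$ and $\alpha$.

### A.1 Proof of Proposition 3.1

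Let $S=\langle g^*/\Delta,Y\rangle$, whose variance is at most $\sigma^2+L$, and let $\chi^2=\mathbb E(R-1)^2$. By Cauchy–Schwarz,

$$\Delta=\mathbb E[(R-1)(S-\mathbb ES)]\le\sqrt{\chi^2(\sigma^2+L)}.$$

Since $\alpha\ge2$ and $\ln(1+x)\ge x/(1+x)$, we obtain

$$\epsilon\ge D_2(P_q\|P_0)=\ln(1+q^2\chi^2)\ge\frac{q^2\Delta^2}{1+\sigma^2+L}.\tag{10}$$

Together with (9) and the norm bound, this proves the first claim.

For the attack, put $w=\sqrt{1+\sigma^2+L}$ and draw a threshold uniformly from $[\mathbb ES-2w,\mathbb ES+3w]$. By Chebyshev's inequality, $|S-\mathbb ES|\le2w$ with probability at least $3/4$. On that event, the threshold falls between $S$ and $S+\Delta$ with probability $\Delta/(5w)$. The target is sampled with probability $q$, so the advantage is at least $3q\Delta/(20w)$. $\square$

### A.2 Proof of Lemma 3.2

*Part 1.* The reverse divergence satisfies $(\alpha-1)D_\alpha(P_0\|P_q)=\ln(1+\mathbb E\tilde f(R))$, where

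$$\tilde f(x)=(1+q(x-1))^{1-\alpha}-1+(\alpha-1)q(x-1)\le2^\alpha\alpha^2q^2(x-1)^2.$$

The inequality follows from Taylor's theorem and $q\le1/2$. With (8), it gives
$$\epsilon\le Kq^2\,\mathbb E[(R-1)^2R_\vee^{\alpha-2}].$$

Put $V=(\sqrt R-1)^2$. Then $\mathbb EV=H^2(P_0,P_1)$, $V\le R_\vee$ and $(R-1)^2\le4VR_\vee$. By Hölder's inequality,

$$\mathbb E[(R-1)^2R_\vee^{\alpha-2}]\le4\,\mathbb E[V^{1-\eta}R_\vee^\alpha]\le4(\mathbb EV)^{1-\eta}\big(\mathbb ER_\vee^{\alpha/\eta}\big)^\eta.$$

The claim now follows from (7) and (9).

*Part 2.* We may assume $0<\delta\le1$. Let $P_b'$ be the image of $P_b$ under $\psi$, and put $U=\delta^{-1/(2\alpha)}$. Define a function $\varrho$ on $\mathbb R$ by $\varrho=R_G$ where $R_G\le U$, and $\varrho=1$ elsewhere. Bounding $f(R)$ below by its tangent at $\varrho\circ\psi$ gives

$$\mathbb Ef(R)\ge\mathbb E_{P_1'}f'(\varrho)+\mathbb E_{P_0'}[f(\varrho)-\varrho f'(\varrho)].$$

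By (8), both integrands are bounded in absolute value by $2\alpha^2q^2U^\alpha$. Replacing each $P_b'$ by $G_b$ therefore changes the right side by at most $Kq^2\sqrt\delta$. After this replacement, the right side equals

$$\mathbb E[f(R_G)\mathbf 1\{R_G\le U\}]\ \ge\ \mathbb Ef(R_G)-\alpha^2q^2U^{-\alpha}\,\mathbb ER_G^{2\alpha}.$$

By (7) and (9), it follows that $\mathbb Ef(R)\ge(1-K\sqrt\delta)\,\mathbb Ef(R_G)$. The claim is trivial if $K\sqrt\delta\ge1$. Otherwise it follows from $\ln(1+ax)\ge a\ln(1+x)$ for $a\in[0,1]$. $\square$

### A.3 Proof of Proposition 5.1

If $\epsilon\ge\bar\epsilon/2$, then Lemma 3.2 with $\eta=1/2$ gives $\mathrm{TV}(P_0,P_1)\ge H^2(P_0,P_1)/2\ge a$ for a constant $a>0$.

If $\epsilon\le c_0\bar\epsilon$, then (9) and (10) give $\chi^2\le Kc_0$. For small enough $c_0$, this yields $\mathrm{TV}(P_0,P_1)\le\sqrt{Kc_0}\le a^2/16$.

We next discretize. Let $D$ be the dimension of the gradients. The densities of $P_0$ and $P_1$ are Gaussian mixtures, so translating either by $x$ changes it by at most $\|x\|/\sigma$ in $L^1$. Averaging either density over grid cells of side $s$ therefore changes it by at most $2^Ds\sqrt D/\sigma$ in $L^1$.

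Rounding to polynomially many bits thus changes $\mathrm{TV}(P_0,P_1)$ by an exponentially small amount. The rounded laws can be sampled by efficiently constructible circuits with exponentially small error. We obtain two circuits whose output distance is at least $a/2$ in the first case and at most $a^2/8$ in the second.

Sahai and Vadhan [20] show that distinguishing output distance at least $a_1$ from at most $a_0$ is in SZK whenever the constants satisfy $a_1^2>a_0$, as ours do. Finally, $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$ (see [20]), and $\mathrm{NP}\subseteq\mathrm{coAM}$ implies that the polynomial hierarchy collapses [25]. $\square$
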